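# When Secant Losses Stop Averaging: The Estimated End Point Reveals the Interior Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Secant losses learn the average velocity of a diffusion ODE by regressing on the velocity at a random interior time. Such a regression averages uniformly when that time is hidden from the network. We show that in high dimension $d$ the two end-point variants, SDEE and STEE, fail to hide it, because it shows in the norm of the estimated end point. Take a model that is exact on all steps up to $\delta$ and extrapolates beyond. Even with infinite data and unrestricted capacity, doubling $\delta$ takes training time $\Omega(\delta^2\sqrt{d/\log d})$, for every sequence of step sizes in $[0,1]$. This holds for every distribution in a class that includes Gaussians and strongly log-concave laws, where the interior-point loss converges at a dimension-free rate. The true secant is also unstable: one round of exact regression can turn a vanishing error into a constant one, which then persists for as long. On Gaussian data the effect begins at steps of length $d^{-1/4}$, up to a logarithm. A Lipschitz constraint restores second-order accuracy at a dimension-free rate.

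## 1 Introduction

Diffusion and flow matching models generate samples by integrating an ODE [1, 2]. Few-step models learn the integral itself, usually by training on their own predictions [3, 4]. Liu and Yue [5] observe that the average velocity between times $t$ and $s$, the *secant*, is the mean of the instantaneous velocity at a uniform time $r$ between them. They regress the secant on that velocity. Their interior-point losses sample the state at $t$ and estimate the state at $r$. Their end-point losses sample at $r$ and estimate the state at $t$, which keeps the ordinary diffusion target. They argue that both recover the secant on short intervals, and rely on bootstrapping to reach longer ones.

The two designs differ in what the network can see. An estimated end point depends on $r$. If $r$ can be read from it, the best prediction is a single velocity and no averaging takes place. We therefore ask: *does the estimated end point reveal the interior time, and what does this cost the bootstrapping?*

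In high dimension it does, and the cost is polynomial in the dimension. Noised data lie in a thin spherical shell. An extrapolated end point falls short of this shell, so its label has almost no influence on the prediction at typical inputs. The model thus learns only from steps that already land in the shell. Our main theorem shows that the supply of such steps grows by only $\tilde O(d^{-1/2})$ per unit of training time. The theorem concerns the full nonlinear iteration and assumes no regularity of the iterates. We also locate the step length at which the effect begins, and show that limiting the model's capacity removes the stall.

## 2 Related Work

**Convergence of flow map training.** Shen et al. [6] and Nath et al. [7] prove that the functional semi-gradient flows of MeanFlow and Lagrangian objectives converge exponentially. Nath et al. also show that finite steps can diverge, because those targets contain derivatives. Both works keep the distribution of the network's input fixed, so neither covers the end-point losses. The obstruction found here involves no derivative in the target and persists as the step size tends to zero. Liu and Yue [5] report that end-point variants degrade faster as steps lengthen, and name the model-dependent input as one reason. We turn that suggestion into a lower bound.

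**Inferring time from the input.** The idea that concentration of measure reveals the noise level comes from work on blind denoising [8, 9, 10], where it is a benefit. Here it obstructs learning, and the revealing signal is produced by a model that changes every round. Xun and Price [11] prove an $\tilde\Omega(\sqrt d)$ lower bound for a different problem, the number of score queries needed to sample constructed hard distributions.

**Training on model-generated inputs.** The end-point iteration is an instance of repeated risk minimization in performative prediction [12, 13]. That literature obtains contraction when the loss is smooth and the training distribution depends weakly on the model. Our positive result for Lipschitz models follows the same principle.

## 3 Diffusion Models

We measure vectors per coordinate: $\langle x,y\rangle=x\cdot y/d$ and $|x|^2=\langle x,x\rangle$, with $d\ge2$. The Euclidean norm is $\|x\|$. Let $x_0$ be a data sample and $z\sim\mathcal N(0,\mathrm{Id})$ independent noise. Put
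$$x_t=(1-t)x_0+tz,\qquad v(x,t)=\mathbb E[z-x_0\mid x_t=x],\qquad \hat x_0(x,t)=\mathbb E[x_0\mid x_t=x].$$
Let $p_t$ be the law of $x_t$ and $\rho_t=\mathbb E|x_t|^2$. All times lie in $I=[t_0,1]$, for a fixed $t_0\in(0,1/2]$.

We call the data *$\Lambda$-regular* if $\mathbb E|x_0|^2\le\Lambda$ and, for all $x$ and $t\in I$,
$$
\begin{gathered}
\operatorname{Cov}(x_0\mid x_t=x)\preceq\Lambda\,\mathrm{Id},\qquad
\operatorname{Var}(\|x_0\|^2\mid x_t=x)\le\Lambda\big(d+\|\hat x_0(x,t)\|^2\big),\\
\mathbb E|x_0-\hat x_0(x_t,t)|^2\ge1/\Lambda .
\end{gathered}\tag{1}
$$
Examples with $\Lambda$ independent of $d$ are Gaussians with bounded covariance, strongly log-concave laws, and laws made of independent bounded blocks. In each case the second moment and the variance per coordinate should be of order one (Appendix B). We assume (1) throughout.

Let $\Phi_{t,s}$ be the flow of $\gamma_t'=v(\gamma_t,t)$. It carries $p_t$ to $p_s$ [1, 2]. We write $\gamma$ for a random trajectory with $\gamma_t\sim p_t$.

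**Proposition 1.** *There are $B\ge1$, $c_0>0$ and $H\in(0,1/4]$, depending only on $\Lambda$ and $t_0$, such that the following holds with*
$$\varepsilon=B\sqrt{\log d/d},\qquad \Sigma_t=\{x:\ \big||x|^2-\rho_t\big|\le\varepsilon\}.$$
*The maps $x\mapsto v(\Phi_{t,r}(x),r)$ are $B$-Lipschitz, and $|\gamma_t''|\le B(1+|\gamma_1|)$. Moreover, on a set $G$ of trajectories of probability at least $1-1/d$:*

*(a) $|\gamma_t|,|\gamma_t'|,|\gamma_t''|\le B$ and $\gamma_t\in\Sigma_t$ for all $t$;*

*(b) $\langle\gamma_s,\gamma'_{r'}-\gamma'_r\rangle\ge c_0(r'-r)-2\varepsilon$ whenever $s-H\le r\le r'\le s+H$.*

Thus trajectories stay in the shells $\Sigma_t$ and bend away from the origin. We may decrease $H$, and we assume $B^2H^2\le\min\{1,c_0\}$.

## 4 Learning the Secant from Estimated End Points

In this section we define the population iteration, state the lower bound, and discuss two ways to avoid it. Proofs are in Appendix A.

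### 4.1 Secant Iteration

The secant, and the jump made by a measurable model $g$, are
$$f(x,t,s)=\frac{\Phi_{t,s}(x)-x}{s-t},\qquad X^g_{t,s}(x)=x+(s-t)g(x,t,s).\tag{2}$$
Given a frozen model $g$, the SDEE loss of [5] for the pair $(t,s)$ is
$$\mathbb E\,\big|g^+(\hat x_t,t,s)-v(x_r,r)\big|^2,\qquad \hat x_t=X^g_{r,t}(x_r),\quad r\sim\mathcal U(t,s).\tag{3}$$
Both orders of $t$ and $s$ are trained. STEE replaces $v(x_r,r)$ by $z-x_0$, which adds a term independent of $g^+$. Both losses are therefore minimized by
$$Tg(x,t,s)=\mathbb E[\,v(x_r,r)\mid\hat x_t=x\,].\tag{4}$$
We study
$$f_{n+1}=(1-\alpha_n)f_n+\alpha_nTf_n,\qquad\alpha_n\in[0,1],\qquad\tau_n=\sum_{j<n}\alpha_j.\tag{5}$$
The choice $\alpha_n=1$ solves the regression in every round. Small $\alpha_n$ gives functional semi-gradient descent in the $L^2$ space of the current training inputs. We call $\tau_n$ the *training time*.

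A model is *exact up to $\delta$* if it equals $f$ whenever $|s-t|\le\delta$. This property is preserved by (5), because for such pairs $\hat x_t$ has law $p_t$ for every $r$. For longer pairs, the law of $\hat x_t$ dominates a multiple of $p_t$. Hence (4) determines every iterate $p_t$-almost everywhere, and values on null sets do not affect later rounds.

The simplest such model is the *clamped secant*, which extends its longest exact chord:
$$f^\delta(x,t,s)=f\big(x,t,\ t+\operatorname{sgn}(s-t)\min\{\delta,|s-t|\}\big).$$
Starting from $f^\delta$ grants the local conclusion of [5] and tests only the bootstrapping.

### 4.2 Secant Stalling

Fix $\kappa\ge2$ and $0<\delta\le H/\kappa$. Positive constants $c,C$ depend only on $\Lambda,t_0,\kappa$. Set
$$\theta=\varepsilon/\delta^2,$$
the ratio of the shell thickness to the error of an extrapolated step. For $1<h\le\kappa$ we compare models by
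$$\Delta_h(g,g')=\mathbb E\min\big\{1,\ \delta^{-1}|g(x_t,t,s)-g'(x_t,t,s)|\big\},$$
where $(t,s)$ is uniform among pairs in $I^2$ with $|s-t|=h\delta$. Finally, the *overlap* of $g$ counts its long jumps that land in the shell:
$$q(g)=\frac1\delta\iint_{\delta<|s-t|\le\kappa\delta}\mathbb E\Big[\mathbf 1\{\gamma\in G,\ X^g_{t,s}(\gamma_t)\in\Sigma_s\}\Big(1+\frac{|X^g_{t,s}(\gamma_t)-\gamma_s|}{\delta^2}\Big)\Big]\,dt\,ds.\tag{6}$$

**Theorem 2 (SDEE and STEE).** *Let $H$ be sufficiently small in terms of $\Lambda$ and $t_0$. Let $f_0$ be exact up to $\delta$, and suppose that $f_0=f^\delta$ or $\alpha_0=1$. Then for all $n\ge1$ and $1<h\le\kappa$,*
$$\Delta_h(f_n,f^\delta)\le CR_n,\qquad \Delta_h(f_n,f)\ge c(h-1)-CR_n,\tag{7}$$
*where $R_n=q(f_0)+\theta(1+\tau_n)$. Moreover, $q(f^\delta)\le C\theta$.*

So the clamped secant barely moves until the training time is of order $\delta^2\sqrt{d/\log d}$. Far better models can also be thrown back to it.

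**Corollary 3 (Instability).** *Fix $\Lambda$, $t_0$ and $\delta\le H/2$, and let $d\to\infty$. There is a model $f_0$, exact up to $\delta$, such that*
$$\sup_{t,s}\big(\mathbb E|f_0(x_t,t,s)-f(x_t,t,s)|^2\big)^{1/2}=O\big(\sqrt{\log d/d}\big)$$
*and the following holds. If $\alpha_0=1$, $n\ge1$ and $\tau_n=o(\sqrt{d/\log d})$, then*
$$\Delta_2(f_n,f^\delta)\to0,\qquad\liminf\Delta_2(f_n,f)>0.$$
*The total variation distance between the law of $X^{f_n}_{t,s}(x_t)$ and $p_s$, averaged over $|s-t|=2\delta$, tends to one. These three conclusions also hold from $f_0=f^\delta$, with any $\alpha_0$.*

**Remark 4.** The proof rests on a conservation law. To land in the shell for a set of step lengths of measure $m$, a model must have received labels of total weight at least about $m$. Those labels come from earlier jumps that landed in the shell. A bound that lost a constant factor here would give only $\log d$ rounds. Lemma 8 obtains the factor one, with an additive error $O(\theta)$, however irregularly the labels are distributed.

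**Comparison with interior-point losses.** For a window $w$, put
$$\operatorname{err}_w(g)=\sup_{|s-t|\le w}\big(\mathbb E|g(x_t,t,s)-f(x_t,t,s)|^2\big)^{1/2}.$$
The input of the interior-point loss SDEI does not depend on $r$, so its minimizer is $\mathbb E_r\,v(X^g_{t,r}(x),r)$. This is Picard iteration, as noted in [5]. By Minkowski's inequality its error is at most $(Bw/2)\operatorname{err}_w(g)$. For $w\le H$, the analogue of (5) thus satisfies
$$\operatorname{err}_w(f_n)\le e^{-\tau_n/2}\operatorname{err}_w(f_0).\tag{8}$$
On the same data and from the same initialization, SDEI needs constant training time where SDEE and STEE need $\tilde\Omega(\sqrt d)$.

### 4.3 Practical Choices

**Step length.** Theorem 2 takes effect when $\delta\gg(\log d/d)^{1/4}$. This threshold is sharp up to the logarithm.

**Proposition 5.** *If $x_0\sim\mathcal N(0,\mathrm{Id})$, then $\Delta_h(Tf^\delta,f)\le C(\delta^2\sqrt d+\delta)+1/d$ for $1<h\le\kappa$.*

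For $\delta\ll d^{-1/4}$, one round therefore doubles the step with vanishing relative error. For $\delta=d^{-1/4+b}$ with $0<b<1/4$, the same task takes time $\tilde\Omega(d^{2b})$. In both regimes $f^\delta$ is an $O(\delta)$ perturbation of the diffusion model $v$.

The unguided ImageNet experiments of [5] have latent dimension $4096$, so $d^{-1/4}=1/8$. SDEI and SDEE obtain FID 9.14 and 9.46 with eight steps, and 14.21 and 19.99 with four. This is consistent with the threshold but does not test it, since our constants are unspecified and those runs differ in other ways.

**Model capacity.** Exploiting the leak requires a function that varies quickly across the shell. Forbidding such functions removes the stall.

**Theorem 6 (Lipschitz SDEE and STEE).** *Let $L\ge B$ and $w\le1/(16L)$. For $|s-t|\le w$, let $f_{n+1}(\cdot,t,s)$ minimize (3), with $g=f_n$, over $L$-Lipschitz maps. If $\operatorname{err}_w(f_0)<\infty$, then*
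$$\operatorname{err}_w(f_n)\le2^{-n}\operatorname{err}_w(f_0)+CLw^2 .$$

Take $w=2\delta$ small and fixed, and start from $f^\delta$. The constrained learner reaches error $O(L\delta^2)$ in $O(\log(1/\delta))$ rounds. The unrestricted learner keeps error $\Omega(\delta)$ for $\tilde\Omega(\sqrt d)$ rounds. A Lipschitz bound like the one assumed in Theorem 3 of [5] thus changes the dynamics when it is enforced.

## 5 Limitations

We analyze population updates in function space, for the linear interpolant and without guidance. We make no claim about stochastic gradient descent on a particular network, and natural images need not satisfy (1). The lower bound assumes exactness up to $\delta$, so it covers vanishing perturbations of the diffusion initialization but not $f_0=v$ itself. We prove no matching upper bound on the training time, and the unrestricted iteration may be slower still.

## 6 Conclusion

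In high dimension, an estimated end point reveals the time that a secant loss is meant to average over. For every regular data distribution, this stalls the end-point losses for a time polynomial in the dimension and makes the true secant unstable. A stable regression target therefore does not by itself give stable training. Short steps, limited capacity, or an input that is independent of the interior time each avoid the stall in the settings above.

# Appendices

## A Proofs

### A.1 Proof of Proposition 1

**Regularity.** The posterior of $x_0$ given $x_t=x$ is the data law reweighted by $\exp(\lambda_t\,x\cdot x_0-\beta_t\|x_0\|^2/2)$, where $\lambda_t=(1-t)/t^2$ and $\beta_t=(1-t)^2/t^2$. Hence $\nabla\hat x_0=\lambda_t\operatorname{Cov}(x_0\mid x_t=x)$, and $v=(x-\hat x_0)/t$ is $C$-Lipschitz in $x$. Also
$$|v(0,t)|\le\mathbb E|v(x_t,t)|+C\,\mathbb E|x_t|\le C.$$
By Grönwall's inequality, all $\Phi_{t,s}$ are $C$-Lipschitz and $|\gamma_t|+|\gamma_t'|\le C(1+|\gamma_1|)$.

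Differentiating $t\gamma_t'=\gamma_t-\hat x_0(\gamma_t,t)$ gives
$$-t\gamma_t''=\operatorname{Cov}(x_0)\,(\lambda_t\gamma_t)'-\tfrac12\beta_t'\operatorname{Cov}(x_0,\|x_0\|^2),$$
with covariances taken under the posterior at $\gamma_t$. By Cauchy–Schwarz and (1), the last covariance has Euclidean norm at most $\Lambda(d+\|\hat x_0\|^2)^{1/2}$. Thus $|\gamma_t''|\le C(1+|\gamma_1|)$.

**Curvature.** Differentiate $\mathbb E|\gamma_t|^2=\mathbb E|(1-t)x_0+tz|^2$ twice. This gives
$$\mathbb E\langle\gamma_t,\gamma_t''\rangle=\mathbb E|z-x_0|^2-\mathbb E|v(x_t,t)|^2=t^{-2}\,\mathbb E|x_0-\hat x_0(x_t,t)|^2\ge1/\Lambda.$$
For $H$ small, it follows that $\mathbb E\langle\gamma_s,\gamma_r''\rangle\ge c_0:=1/(2\Lambda)$ whenever $|s-r|\le H$. Integrating in $r$ gives (b) in expectation, without the term $2\varepsilon$.

**Concentration.** Let $F$ be $|\gamma_s|^2$ or $\langle\gamma_s,\gamma_r'\rangle$, viewed as a function of the Gaussian vector $\gamma_1$. The ball $\{|\gamma_1|\le2\}$ has probability at least $1-e^{-0.8d}\ge1-1/(2d)$. On this ball, $F$ is $C/\sqrt d$-Lipschitz for the Euclidean norm. Composing $F$ with the projection onto the ball makes this bound global and changes the mean by at most $Ce^{-d/4}$.

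A $K$-Lipschitz function of a standard Gaussian deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2K^2)}$ [14]. Apply this on a grid of mesh $1/d$ in $(r,s)$ and take a union bound. Both $\mathbb EF$ and, on the ball, $F$ are $C$-Lipschitz in $(r,s)$. So with probability at least $1-1/d$, the vector $\gamma_1$ lies in the ball and $|F-\mathbb EF|\le C\sqrt{\log d/d}$ for all $r,s$. Call this event $G$ and take $B$ large. ∎

### A.2 The regression along one trajectory

Fix $t\in I$ and a direction $\sigma\in\{\pm1\}$, and write $r(u)=t+\sigma\delta u$. Call $u\in[0,\kappa]$ *admissible* if $r(u)\in I$. For $\gamma\in G$, put
$$x=\gamma_t,\qquad y(u)=\gamma_{r(u)},\qquad a(u)=\sigma\gamma'_{r(u)}/\delta,\qquad A(h)=\frac1h\int_0^ha(u)\,du.$$
Then $y'=\delta^2a$ and $|a'|\le B$. By Proposition 1(b),
$$\langle y(h),a(u')-a(u)\rangle\ge c_0(u'-u)-2\theta\qquad(0\le u\le u'\le h).\tag{9}$$

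The scaled error of a model is
$$e^g(h)=\delta^{-2}\big(X^g_{t,r(h)}(x)-y(h)\big)=h\big(\sigma g(x,t,r(h))/\delta-A(h)\big).\tag{10}$$
For $f^\delta$ and $h>1$, this is $e^\delta(h)=h(A(1)-A(h))$. Let $S^g$ be the set of admissible $h>1$ with $X^g_{t,r(h)}(x)\in\Sigma_{r(h)}$, and put
$$V^g(h)=\int_{S^g\cap(1,h]}\big(1+|e^g(u)|\big)\,du\qquad(1\le h\le\kappa).$$
Write $\mathbb E_*[\,\cdot\,]=\sum_\sigma\int_I\mathbb E[\mathbf 1_G\,\cdot\,]\,dt$. Then $q(g)=\mathbb E_*V^g(\kappa)$. Since the shells are bounded, $V^g\le C\delta^{-2}$.

**Lemma 7.** *Let $g$ be exact up to $\delta$. For almost every $(t,\sigma,\gamma)$ with $\gamma\in G$, there are nondecreasing right-continuous functions $m,k$ on $[1,\kappa]$, vanishing at $1$, and a vector function $J$ with $|J|\le B\delta k$, such that the following holds. With $W=1+m$ and $D(u)=u-W(u)$, for admissible $h>1$,*
$$
\begin{aligned}
e^{Tg}(h)&=h\Big(\frac{A(1)+\int_{(1,h]}a\,dm+J(h)}{W(h)}-A(h)\Big)\\
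&=\frac h{W(h)}\Big(J(h)-\int_{(1,h]}\big(a-A(h)\big)\,dD\Big).
\end{aligned}\tag{11}
$$
*Moreover, $M^g=m+k$ satisfies*
$$\mathbb E_*M^g(h)\le\mathbb E_*V^g(h)+C\theta\qquad(1\le h\le\kappa).\tag{12}$$

*Proof.* Fix $(t,\sigma)$. A training example consists of a lag $u$, weighted by Lebesgue measure, and a random trajectory $\tilde\gamma$. Its input is $\hat x=X^g_{r(u),t}(\tilde\gamma_{r(u)})$ and its label is $\tilde\gamma'_{r(u)}$. The regression for the pair $(t,r(h))$ uses the examples with $u\le h$.

For $u\le1$ we have $\hat x=\tilde\gamma_t$. Relative to $p_t(dx)$, these examples have weight one, and their mean label is $\sigma\delta A(1)$.

For admissible $u>1$, consider the joint measure of $(\hat x,u,\tilde\gamma)$. Remove a $p_t$-null set of inputs that carries the singular part of its first marginal. Disintegrate the rest as $p_t(dx)\,\mu_x(du,d\tilde\gamma)$, where each $\mu_x$ is a finite measure. The point $x=\gamma_t$ determines $\gamma$. Define
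$$
\begin{gathered}
m(h)=\mu_x(u\le h),\qquad k(h)=\delta^{-2}\int_{u\le h}|\tilde\gamma_t-x|\,d\mu_x,\\
J(h)=\frac\sigma\delta\int_{u\le h}\big(\tilde\gamma'_{r(u)}-\gamma'_{r(u)}\big)\,d\mu_x .
\end{gathered}
$$
The Lipschitz bound in Proposition 1 gives $|J|\le B\delta k$. The first line of (11) is Bayes' formula for (4), and we use it as the version of $Tg$ for all $h$. The second line follows from $\int_0^h(a-A(h))\,du=0$.

If $\gamma\in G$, then $x\in\Sigma_t$. Restoring the singular part gives
$$\mathbb E[\mathbf 1_GM^g(h)]\le\int\mathbb E\Big[\mathbf 1\{\hat x\in\Sigma_t\}\big(1+\delta^{-2}|\hat x-\tilde\gamma_t|\big)\Big]\,du,$$
where the integral is over admissible $u\in(1,h]$. By Cauchy–Schwarz, the event $\tilde\gamma\notin G$ contributes at most $C\delta^{-2}d^{-1/2}\le C\theta$. Integrate the remainder over $(t,\sigma)$. For fixed $u$, the substitution $(t,\sigma)\mapsto(r(u),-\sigma)$ preserves the measure on admissible pairs. It turns the remainder into $\mathbb E_*V^g(h)$. ∎

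Note that $e^\delta$ is given by (11) with $m=k=0$ and $J=0$.

### A.3 The conservation law

**Lemma 8.** *Let $g$ be a finite convex combination of $f^\delta$ and models $Tg_j$, where each $g_j$ is exact up to $\delta$. Let $M$ be the same combination of $0$ and the $M^{g_j}$. There is $\eta\in(0,1)$, depending only on $\Lambda$ and $t_0$, such that the following holds when $H$ and $\theta$ are sufficiently small in terms of $\Lambda$ and $t_0$. For almost every $(t,\sigma,\gamma)$ with $\gamma\in G$:*

*(i) $|e^g(h)-e^\delta(h)|\le CM(h)$ for admissible $h>1$;*

*(ii) $\displaystyle\int_1^{1+\eta}V^g(h)\,dh\le\int_1^{1+\eta}M(h)\,dh+C\theta$;*

*(iii) $\displaystyle V^g(h)\le V^g(1+\eta/2)+C\int_1^hM(u)\,du$ for $1\le h\le\kappa$.*

*Proof.* Write $e,S,V$ for $e^g,S^g,V^g$. A bar denotes the average over the components of $g$, so $M=\bar m+\bar k$.

**Part (i).** For each component, the expression (11) minus $e^\delta(h)$ equals
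$$\frac hW\Big(\int_{(1,h]}\big(a-A(1)\big)\,dm+J\Big).$$
Its norm is at most $C(m+k)$, and averaging proves (i).

We also record a bound on $e$. Both $A(h)$ and $(A(1)+\int a\,dm)/W$ are averages of $a$ over $[0,h]$. Hence
$$|e(h)|\le Bh^2+B\delta h\,\bar k(h).\tag{13}$$

**Part (ii).** Here $h\le1+\eta\le2$, and constants do not depend on $\eta$ or $\kappa$. Assume $24B\eta\le1$. For each component put $Q=D^2/W$, and define
$$P=\bar D+\bar Q,\qquad U(h)=\int_1^h\big(|P|+\bar Q\big)\,du,\qquad N(h)=\int_{S\cap(1,h]}\bar Q\,du .$$
Since $-m\le D\le\eta$, we have $|D|\le W$. Thus $Q\le|D|\le\eta+m$, and
$$\bar Q\le\eta+M,\qquad|P|+\bar Q\le3(\eta+M).\tag{14}$$

Let $b(h)=a(h)-A(h)$. Integrate by parts in (11) and use $h/W=1+D/W$. The error of each component becomes
$$-\big(D(h)+Q(h)\big)b(h)+\int_1^hDa'\,du+\frac{D(h)}{W(h)}\int_1^hDa'\,du+\frac{hJ(h)}{W(h)}.$$
Since $W$ is nondecreasing, $|D(h)D(u)|/W(h)\le(Q(h)+Q(u))/2$ for $u\le h$. Averaging, and using $|\bar D|\le|P|+\bar Q$, we get
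$$|e(h)+P(h)b(h)|\le C\big(U(h)+\eta\bar Q(h)+\delta\bar k(h)\big).\tag{15}$$

We claim that every $h\in S\cap(1,1+\eta]$ satisfies
$$V(h)\le M(h)+C\theta+CN(h)-\tfrac12\bar Q(h).\tag{16}$$

*Case 1: $M(h)\ge24B\eta$.* By (13) and (14),
$$V(h)+\tfrac12\bar Q(h)\le5B\eta\big(1+M(h)\big)+\tfrac12\big(\eta+M(h)\big)\le6B\eta+\tfrac34M(h)\le M(h).$$

*Case 2: $M(h)<24B\eta$.* Then $|e|\le C$ and $|P|+\bar Q\le C\eta$ on $(1,h]$. Take $u\in S\cap(1,h]$. Both $y(u)$ and $y(u)+\delta^2e(u)$ lie in $\Sigma_{r(u)}$, so
$$|\langle y(u),e(u)\rangle|\le\theta+\tfrac12\delta^2|e(u)|^2\le\theta+C\delta^2|e(u)|.$$
By (9), $\langle y(u),b(u)\rangle\ge c_0u/2-2\theta\ge c_0/4$. Also $|b(u)|\le B$. Hence, at $u$,
$$\tfrac{c_0}4|P|\le\theta+C\delta^2\big(|P|+|e+Pb|\big)+B|e+Pb|.$$
For small $\delta$ the term $C\delta^2|P|$ is absorbed on the left. Together with (15), this gives
$$|P(u)|+|e(u)|\le C\big(\theta+U(h)+\eta\bar Q(u)+\delta\bar k(h)\big).\tag{17}$$

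Let $\ell$ be the Lebesgue measure of $(1,h]\setminus S$, and let $Y=\int_{S\cap(1,h]}(|P|+|e|)\,du$. In the rest of this case, functions are evaluated at $h$. Integrating (17), and splitting $U$ between $S$ and its complement, gives
$$Y\le C\eta\,(\theta+U+N+\delta\bar k),\qquad U\le Y+N+C\eta\ell.$$
For small $\eta$, it follows that
$$Y+U\le C(\theta+N+\delta\bar k+\eta\ell).$$
The measure of $S\cap(1,h]$ is $h-1-\ell=\bar m+P-\bar Q-\ell$. Using (17) at $u=h$, we obtain
$$
\begin{aligned}
V&\le\bar m+P-\bar Q-\ell+Y\\
&\le\bar m+C\delta\bar k+C\theta+CN-(1-C\eta)(\bar Q+\ell).
\end{aligned}
$$
This proves (16) once $C\delta\le1$ and $C\eta\le1/2$.

Now let $h\in(1,1+\eta]\setminus S$. If $S\cap(1,h]$ is empty, then $V(h)=0$. Otherwise apply (16) along points of $S\cap(1,h]$ tending to its supremum. Since $V$ is continuous and $M,N$ are nondecreasing, $V(h)\le M(h)+C\theta+CN(h)$. So for every $h\in(1,1+\eta]$,
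$$V(h)\le M(h)+C\theta+CN(1+\eta)-\tfrac12\mathbf 1_S(h)\,\bar Q(h).$$
Integrate over $h$. The last two terms contribute $(C\eta-\frac12)N(1+\eta)$, which is nonpositive for small $\eta$. This proves (ii) and fixes $\eta$.

**Part (iii).** We have
$$-e^\delta(h)=\int_1^h\int_0^1\big(a(u')-a(u)\big)\,du\,du'.$$
Therefore $|e^\delta(h)|\le Bh(h-1)/2$. By (9), also $-\langle y(h),e^\delta(h)\rangle\ge c_0h(h-1)/4$. Since $\delta h\le H$ and $B^2H^2\le c_0$,
$$|y(h)|^2-|y(h)+\delta^2e^\delta(h)|^2\ge\tfrac{c_0}4\,\delta^2h(h-1).\tag{18}$$

Let $h\in S$ with $h\ge1+\eta/2$. Then $|y+\delta^2e|^2\ge|y|^2-2\varepsilon$, and both $y+\delta^2e$ and $y+\delta^2e^\delta$ are bounded. By (18) and (i),
$$\delta^2\big(c_0\eta/8-2\theta\big)\le|y+\delta^2e|^2-|y+\delta^2e^\delta|^2\le C\delta^2M(h).$$
For small $\theta$ this gives $M(h)\ge c$. Then (13) yields $1+|e(h)|\le CM(h)$. Integrating over such $h$ proves (iii). ∎

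### A.4 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* We always have $\Delta_h\le1$ and $q(f^\delta)\le C$. All claims are therefore trivial if $\theta$ exceeds a fixed constant, and we assume that $\theta$ is small.

Since $V^g$ is nondecreasing,
$$V^g(1+\eta/2)\le\frac2\eta\int_1^{1+\eta}V^g(h)\,dh.\tag{19}$$
Lemma 8 with $M=0$ now gives $q(f^\delta)\le C\theta$.

Under either hypothesis on $f_0$, Lemma 8 applies to $f_n$ for every $n\ge1$. The corresponding functions satisfy $M_{n+1}=(1-\alpha_n)M_n+\alpha_nM^{f_n}$, with $M_0=0$. Put $\mathcal M_n=\mathbb E_*M_n$ and $\mathcal V_n=\mathbb E_*V^{f_n}$. By (12),
$$\mathcal M_{n+1}\le(1-\alpha_n)\mathcal M_n+\alpha_n(\mathcal V_n+C\theta),\qquad\mathcal M_1\le q(f_0)+C\theta.\tag{20}$$
Integrating and applying Lemma 8(ii) gives, for $j\ge1$,
$$\int_1^{1+\eta}\mathcal M_{j+1}\le\int_1^{1+\eta}\mathcal M_j+C\alpha_j\theta.$$
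These integrals are thus at most $CR_n$ for $1\le j\le n$. By Lemma 8(ii) and (19), also $\mathcal V_j(1+\eta/2)\le CR_n$.

Let $F(h)=\max_{1\le j\le n}\mathcal M_j(h)$. It is bounded, because $V^g\le C\delta^{-2}$. By (20) and Lemma 8(iii),
$$F(h)\le CR_n+C\int_1^hF(u)\,du.$$
Grönwall's inequality gives $F(\kappa)\le CR_n$.

By (10) and Lemma 8(i), on $G$ we have $|f_n-f^\delta|/\delta\le CM_n(\kappa)$. The pairs $(t,\sigma)$ for which $h$ is admissible have total measure at least $1/2$, and $\mathbb P(G^c)\le1/d\le C\theta$. This proves the first inequality in (7).

Finally, the bound on $\langle y,e^\delta\rangle$ in part (iii) shows that on $G$,
$$|f^\delta-f|/\delta=|e^\delta(h)|/h\ge c_0(h-1)/(4B).$$
Hence $\Delta_h(f^\delta,f)\ge c(h-1)$, and the triangle inequality gives the second inequality. ∎

*Proof of Corollary 3.* Take $\kappa=2$ and $K=3/t_0^2$, and let $d$ be large enough that $K\varepsilon\le1$ and $\theta\le1$. With $h=|s-t|/\delta$, define $f_0$ by
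$$X^{f_0}_{t,s}=\big(1-K\varepsilon\min\{1,(h-1)_+/\theta\}\big)\,\Phi_{t,s}.$$
This model is exact up to $\delta$, and its root mean square error is at most $C\varepsilon/\delta$.

For $h\ge1+\theta$ and $\gamma\in G$, the bound $\rho_s\ge t_0^2$ gives
$$|X^{f_0}_{t,s}(\gamma_t)|^2\le(1-K\varepsilon)(\rho_s+\varepsilon)\le\rho_s-2\varepsilon.$$
So only $h<1+\theta$ contributes to (6), and there $|e^{f_0}|\le KB\theta$. Thus $q(f_0)\le C\theta$. Theorem 2 now gives the claims about $\Delta_2$, for this $f_0$ and for $f^\delta$.

By (18), on $G$ and for $|s-t|=2\delta$,
$$|X^{f^\delta}_{t,s}(\gamma_t)|^2\le\rho_s+\varepsilon-c_0\delta^2/2.$$
Since $\Delta_2(f_n,f^\delta)\to0$, the jump of $f_n$ misses $\Sigma_s$ with probability tending to one. As $p_s(\Sigma_s)\ge1-1/d$, the claim about total variation follows. ∎

### A.5 Proofs of Proposition 5 and Theorem 6

*Proof of Proposition 5.* We may assume that $\delta^2\sqrt d$ is small. Here $\gamma_t=\sqrt{\rho_t}\,\gamma_1$. For $g=f^\delta$, the input at lag $u$ is therefore $\hat x=\lambda\tilde\gamma_t$, for a deterministic $\lambda$ with $|\lambda-1|\le C\delta^2$.

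Let $\pi_u$ be the density of $\hat x$ relative to $p_t$. The Kullback–Leibler divergence of this law from $p_t$ is $\frac d2(\lambda^2-1-\log\lambda^2)\le Cd\delta^4$. Pinsker's inequality gives $\mathbb E|\pi_u(x_t)-1|\le C\delta^2\sqrt d$.

Lemma 7 does not require $\theta$ to be small. In its notation, $dD=(1-\pi_u(x))\,du$, and $k\le Cm$ on $G$. Thus (11) gives
$$|e^{Tg}(h)|\le C\delta+C\int_1^h|\pi_u(x)-1|\,du\qquad\text{on }G.$$
Take expectations and add $\mathbb P(G^c)\le1/d$. ∎

*Proof of Theorem 6.* Fix $(t,s)$ and omit these arguments. Write $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$ and $E_n=\operatorname{err}_w(f_n)$. With $r\sim\mathcal U(t,s)$ independent of $\gamma$, put
$$\hat x=X^{f_n}_{r,t}(\gamma_r),\qquad\xi=\gamma_r'-f(\gamma_t),\qquad\phi=f_{n+1}-f.$$
Then $\mathbb E[\xi\mid\gamma]=0$, $\|\xi\|_2\le Cw$, and $\omega:=\|\hat x-\gamma_t\|_2\le wE_n$.

By Proposition 1, $f$ is $L$-Lipschitz. Hence $\phi$ is $2L$-Lipschitz, and the loss of $f_{n+1}$ is at most that of $f$. Expanding this inequality and using $\mathbb E\langle\phi(\gamma_t),\xi\rangle=0$ gives
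$$
\begin{aligned}
\|\phi(\hat x)\|_2^2&\le2\,\mathbb E\langle\phi(\hat x)-\phi(\gamma_t),\xi\rangle+2\,\mathbb E\langle\phi(\hat x),f(\gamma_t)-f(\hat x)\rangle\\
&\le4L\omega\|\xi\|_2+2L\omega\|\phi(\hat x)\|_2 .
\end{aligned}
$$
Therefore
$$\|\phi(\gamma_t)\|_2\le\|\phi(\hat x)\|_2+2L\omega\le4L\omega+2\sqrt{L\omega\|\xi\|_2}\le\tfrac12E_n+4Lw\|\xi\|_2,$$
where the last step uses $Lw\le1/16$ and the arithmetic–geometric mean inequality. Taking the supremum over $(t,s)$ gives $E_{n+1}\le E_n/2+CLw^2$. Iterating proves the theorem. ∎

## B Examples of Regular Data

We check (1) when $\mathbb E|x_0|^2$ is bounded above and $\mathbb E|x_0-\mathbb Ex_0|^2$ is bounded below.

**Strongly log-concave and Gaussian laws.** A density $e^{-\Psi}$ with $\nabla^2\Psi\succeq\mathrm{Id}/K$ satisfies the Poincaré inequality $\operatorname{Var}F\le K\,\mathbb E\|\nabla F\|^2$ [14]. Every posterior of such a law has the same curvature bound. The inequality also holds for posteriors of a possibly singular Gaussian with covariance at most $K\,\mathrm{Id}$. Applying it to linear functions and to $\|x_0\|^2$ gives
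$$\operatorname{Cov}(x_0\mid x_t)\preceq K\,\mathrm{Id},\qquad\operatorname{Var}(\|x_0\|^2\mid x_t)\le4K\big(\|\hat x_0\|^2+Kd\big).$$

**Independent bounded blocks.** Suppose the coordinates split into independent blocks, each of Euclidean norm at most $K$. The blocks remain independent under every posterior. So the covariance is at most $K^2\,\mathrm{Id}$, and the variance of $\|x_0\|^2$ is at most $K^4d$.

**The last condition in (1).** Observing $x_t$ is equivalent to observing $\sqrt\beta\,x_0+z$ with $\beta=\beta_t$. The posterior covariance $\Gamma_\beta$ satisfies $\frac d{d\beta}\mathbb E\,\Gamma_\beta=-\mathbb E\,\Gamma_\beta^2$ [15]. If $\Gamma_\beta\preceq K'\,\mathrm{Id}$, taking traces and integrating gives
$$\mathbb E|x_0-\hat x_0(x_t,t)|^2\ge e^{-K'\beta_{t_0}}\,\mathbb E|x_0-\mathbb Ex_0|^2\qquad(t\in I).$$
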